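\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat{W}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Pointwise Optimality of Plain Nystr\"om Subsampling\\ in Kernel PCA}
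\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To match kernel principal component analysis (KPCA) with $\ell$ components, existing guarantees for uniformly sampled Nystr\"om landmarks need either an incoherence condition or a number of landmarks comparable to the reciprocal of the $\ell$-th eigenvalue. We show that this cost is caused entirely by a small part of the population. For every kernel and every distribution, $m$ uniform landmarks reconstruct each point to within a factor $1+\eps$ of that point's own distance to an $\ell$-dimensional affine subspace, except on a set of probability $O(\ell\log(em/\ell)/(\eps m))$. This holds for all subspaces at once, including those chosen after seeing the landmarks. For a fixed subspace, such as that of KPCA, the logarithm disappears. Both statements follow from oracle inequalities that are sharp up to constants. We deduce that Nystr\"om KPCA with $O(\ell)$ uniform landmarks attains the reconstruction error of KPCA outside a prescribed small fraction of the population, whatever the spectrum. We also obtain an entrywise comparison with random features, and a multistage sampling scheme that is near-optimal for all monotone losses simultaneously.
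\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}
Kernel principal component analysis (KPCA) \citep{SSM98} summarizes a random variable $X\sim\Pb$ by $\ell$ nonlinear scores. It sends $X$ to $\Phi(X)=k(\cdot,X)$ in a reproducing kernel Hilbert space (RKHS) and replaces $\Phi(X)$ by its nearest point in an $\ell$-dimensional affine subspace. The subspace minimizes the mean squared distance, called the reconstruction error. The minimum is $\sum_{i>\ell}\lambda_i$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance operator.

Empirical KPCA (EKPCA) on $n$ observations requires the whole $n\times n$ Gram matrix. The Nystr\"om method \citep{WS01} confines the search to the subspace generated by $m$ of the observations, called landmarks, and runs in time $O(nm^2)$. It is called \emph{plain} when the landmarks are drawn uniformly. \citet{SS21} bound the reconstruction error of the resulting estimator, NY-EKPCA, and their bound matches the one for EKPCA once $m$ exceeds $1/\lambda_{\ell+1}$ by a logarithmic factor. For $\lambda_i\asymp i^{-\alpha}$ this means $m\gtrsim\ell^\alpha\log n$. For exponentially decaying eigenvalues it means that $m$ is exponential in $\ell$.

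The power $\ell^\alpha$ is unavoidable for the mean error (see Corollary~\ref{cor:poly}), and uniform sampling is therefore usually considered efficient only under an incoherence condition. A mean, however, does not reveal whether a method is mediocre everywhere or fails on a few points. We prove that plain Nystr\"om is always of the second kind. Let $d_V(x)$ be the distance from $\Phi(x)$ to an affine subspace $V$, and let $A_m$ be the affine hull of the landmarks. With probability $1-\delta$, \emph{every} $V$ of \emph{every} dimension $\ell<m$ satisfies
\begin{equation}\label{eq:intro}
\int\Big(1-\frac{d_V(x)}{d_{A_m}(x)}\Big)_+d\Pb(x)\le\frac Cm\Big((\ell+1)\log\frac{em}{\ell+1}+\log\frac1\delta\Big),
\end{equation}
where $C$ is universal. No eigenvalue, coherence, moment or bound on the kernel appears.

\subsection{Contributions}
\noindent\emph{(i)} In Section~\ref{sec:pointwise} we establish \eqref{eq:intro}. For a fixed $V$, we show that the left side has expectation at most $(\ell+1)/(m+1)$. Both bounds are optimal up to constants. They determine the quantiles of the plain Nystr\"om error for every kernel and distribution, up to constant changes in $m$, in the quantile level and in the error.

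\noindent\emph{(ii)} In Section~\ref{sec:H} we treat NY-EKPCA with exactly $\ell$ components. After the worst fraction $\tau$ of outcomes is discarded, its out-of-sample error is at most $(1+\eps)\sum_{i>\ell}\lambda_i$, as soon as $m\ge C_{\eps,\tau}\,\ell$ and $n\ge C_{\eps,\tau}\,\ell\log(2\ell)$.

\noindent\emph{(iii)} In Section~\ref{sec:L2} we show that a typical kernel value is approximated with error $O(d_V(x)d_V(y)/\sqrt m)$. The error of random features is of order $1/\sqrt m$, without the two small factors.

\noindent\emph{(iv)} In Section~\ref{sec:multi} we remove the exceptional set on a finite sample by repeating plain subsampling $O(\log n)$ times. The resulting $O(\ell\log n)$ landmarks (for $\ell\ge\log\log n$) compete with every $\ell$-dimensional subspace under every monotone loss. Dimension $\Omega(\ell\log(n/\ell))$ is necessary for this property.

\subsection{Related Work}
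Analyses of plain Nystr\"om rely on matrix coherence \citep{TR10,Git11} or on the largest ridge leverage score \citep{Bach13,RCR15}. For KPCA, see \citet{SSRR20}, \citet{SS21} and \citet{Hal21}, and for its random feature counterpart see \citet{SS22}. \citet{HOL23} bound the mean pointwise error of i.i.d.\ landmarks, with an additive term that decays polynomially in $m$. Leverage score sampling \citep{AM15,MM17} avoids coherence by giving up uniform sampling. These results control aggregate errors and do not compare methods point by point.

The idea that a uniform sample serves most of the data has precedents. \citet{FFSS07} and \citet{CGK17} show that it fits a constant fraction of the points to within a dimension-dependent multiple of the optimal cost, and then recurse on the remaining points. Section~\ref{sec:multi} uses the same recursion. \citet{CLM15} show that coherence can be lowered by down-weighting a few rows, an idea that we use in Section~\ref{sec:H}. Restricted to points lying exactly on $V$, inequality \eqref{eq:intro} is an $\eps$-net theorem in the sense of \citet{HW87}, and its version for fixed $V$ is the sampling lemma of \citet{GW01}. What is new here is the relative-error form, in which each point is measured against its own distance to the competitor.

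For \emph{selected} points, small subsets spanning a near-optimal subspace are constructed by \citet{SV12}, through pointwise comparisons, and by \citet{WY24}. \citet{NU26} use determinant-maximizing designs to bound sampling widths by Gelfand widths in the uniform norm. Our deterministic Lemmas~\ref{lem:loo} and~\ref{lem:compress} are close to that work, the second being an affine and reweighted bound of the same type. They serve only as tools, and our claims concern uniformly drawn landmarks. Subspace approximation with outliers is studied by \citet{BK18} and \citet{DP20}, whose bounds depend on a conditioning parameter of the data.

\section{Definitions and Notation}
We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and, throughout,
\[r:=\ell+1.\]
The letter $C$ denotes a universal constant whose value may change. $\Pr$ and $\E$ refer to all randomness, while $\Pb\{\cdot\}$ is the measure of a subset of $\X$ and $\Pb f=\int f\,d\Pb$. The operator $f\otimes g$ maps $h$ to $\inner ghf$. The Hilbert--Schmidt norm is $\norm\cdot_\HS$. For a positive compact operator $B$, $\norm B_{(r)}$ is the sum of its $r$ largest eigenvalues, which equals the maximum of $\tr(PB)$ over orthogonal projectors $P$ of rank at most $r$.

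A \emph{flat} is a finite-dimensional affine subspace of the RKHS, and $\F_\ell$ is the set of flats of dimension at most $\ell$. The \emph{direction} of a flat $V$ is the linear space $V-V$. With $\Pi_V$ the nearest-point map onto $V$, put
\[e_V(x)=\Phi(x)-\Pi_V\Phi(x),\qquad d_V(x)=\norm{e_V(x)}.\]
By convention, $d_\emptyset=\infty$, and $(1-a/b)_+$ is $0$ if $b=0$ and $1$ if $b=\infty$.

\section{Kernel PCA and its Nystr\"om Approximation}
\begin{assumption}\label{as:1}
$\X$ is a measurable space, and $k$ is a measurable positive semidefinite kernel on $\X$ whose RKHS $\Hk$ is separable.
\end{assumption}
This is in force throughout. Suprema over $\F_\ell$ below are measurable: by Fatou's lemma they are unchanged when restricted to flats generated by points of a countable dense subset of $\Hk$.

\subsection{Population and Empirical Kernel PCA}
The next assumption is needed only where the covariance operator is mentioned.
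\begin{assumption}\label{as:2}
$\int k(x,x)\,d\Pb(x)<\infty$.
\end{assumption}
Let $m_\Pb=\Pb\Phi$ and $\Sigma=\Pb[(\Phi-m_\Pb)\otimes(\Phi-m_\Pb)]=\sum_i\lambda_i\phi_i\otimes\phi_i$, with $\lambda_i=0$ and $\phi_i=0$ beyond the rank. KPCA returns the flat $V_\ell=m_\Pb+\spn\{\phi_1,\dots,\phi_\ell\}$, and
\[R^\ell(\Sigma):=\Pb d_{V_\ell}^2=\min_{V\in\F_\ell}\Pb d_V^2=\sum_{i>\ell}\lambda_i.\]
Given i.i.d.\ observations $X_1,\dots,X_n\sim\Pb$, EKPCA replaces $m_\Pb$ by $\widehat m=\frac1n\sum_i\Phi(X_i)$ and $\Sigma$ by $\widehat\Sigma=\frac1{n-1}\sum_i(\Phi(X_i)-\widehat m)\otimes(\Phi(X_i)-\widehat m)$.

\subsection{Nystr\"om Kernel PCA}
The landmarks are $m\le n$ observations drawn uniformly without replacement. By symmetry we take them to be $X_1,\dots,X_m$. Let $A_m$ be the affine hull of $\Phi(X_1),\dots,\Phi(X_m)$, and let $\bar P_m$ be the orthogonal projector onto its direction. This direction is the space $\bar\Hk_m$ of \citet{SS21}. The principal components of NY-EKPCA are the leading eigenfunctions $\tilde\phi_1,\dots,\tilde\phi_\ell$ of $\bar P_m\widehat\Sigma\bar P_m$ in $\bar\Hk_m$, with ties broken measurably. We reconstruct from the flat
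\[\hW=\Pi_{A_m}\widehat m+\spn\{\tilde\phi_1,\dots,\tilde\phi_\ell\},\]
and set $\hW=A_m$ if $\dim A_m\le\ell$. The components and the scores $\inner{\Phi(x)-\widehat m}{\tilde\phi_j}$ are those of \citet{SS21}. The one difference is that our reconstruction is anchored at $\Pi_{A_m}\widehat m$, so that it lies in $A_m$. For a flat $W\subset A_m$,
\begin{equation}\label{eq:pyth}
d_W(x)^2=d_{A_m}(x)^2+\operatorname{dist}(\Pi_{A_m}\Phi(x),W)^2 .
\end{equation}
Hence $\hW$, which is the PCA flat of the projected sample, minimizes $\sum_{i\le n}d_W(X_i)^2$ over all $W\in\F_\ell$ contained in $A_m$.

\section{Computational vs.\ Statistical Trade-off: Main Results}

\subsection{Pointwise reconstruction error}\label{sec:pointwise}
We measure the advantage of a competing flat $V$ over the landmarks by
\[\Delta_m(V):=\int\Big(1-\frac{d_V(x)}{d_{A_m}(x)}\Big)_+d\Pb(x).\]
The competitor is credited wherever it does better, and is not penalized where it does worse. By Markov's inequality, for all $\eps>0$,
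\begin{equation}\label{eq:markov}
\Pb\{d_{A_m}>(1+\eps)d_V\}\le(1+1/\eps)\,\Delta_m(V).
\end{equation}
Our main result is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
For every $k$ satisfying Assumption~\ref{as:1}, every $\Pb$ and every $m\ge1$, the following hold.
\begin{itemize}
\item[(i)] For each fixed $V\in\F_\ell$,
\[\E\,\Delta_m(V)\le\frac{\ell+1}{m+1}.\]
\item[(ii)] For $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $0\le\ell<m$,
\[\sup_{V\in\F_\ell}\Delta_m(V)\le\frac Cm\Big((\ell+1)\log\frac{em}{\ell+1}+\log\frac1\delta\Big).\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
\emph{(i)} The competitor in part (ii) may depend on the data and on the landmarks. It may come from EKPCA on the full sample, from a robust variant of KPCA, or from any other rule for choosing landmarks. It may also be the KPCA flat of an arbitrary subpopulation. Thus a single uniform sample competes, on most of each subpopulation of mass much larger than $(r/m)\log(em/r)$, with the KPCA fitted to that subpopulation alone.

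\noindent\emph{(ii)} The theorem also holds for a fixed data set, with $\Pb$ its empirical measure and landmarks drawn without replacement. Indeed, the set formed by $m$ independent uniform draws can be completed at random to a uniform subset of size $m$, and adding landmarks only decreases $\Delta_m$.

\noindent\emph{(iii)} The proof of part (ii) has two stages. A leave-one-out inequality and a counting argument show that the first half of the landmarks is within a factor $4$ of every flat at most points. We then normalize the residuals left by that half to unit length. This gives a bounded feature map that does not depend on $V$, to which matrix concentration applies. The second half of the landmarks then reduces the factor from $4$ to $1$.
\end{remark}

Let $q_\tau(V)=\min\{t\ge0:\Pb\{d_V>t\}\le\tau\}$. The best error quantile achievable in dimension $\ell$ is $w_{\ell,\tau}=\inf_{V\in\F_\ell}q_\tau(V)$.

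\begin{corollary}\label{cor:quant}
Let $\eps,\tau\in(0,1]$, $\delta\in(0,1)$ and
$m\ge\frac C{\eps\tau}\big(r\log\frac2{\eps\tau}+\log\frac1\delta\big)$.
With probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item[(i)] $\Pb\{d_{A_m}>(1+\eps)d_V\}\le\tau$ for all $V\in\F_\ell$;
\item[(ii)] $w_{m-1,2\tau}\le q_{2\tau}(A_m)\le(1+\eps)\,w_{\ell,\tau}$.
\end{itemize}
\end{corollary}

For fixed $\eps,\tau,\delta$, the dimensions on the two sides of (ii) can be taken proportional. So the typical error of plain Nystr\"om is essentially that of the best subspace chosen with full knowledge of $\Pb$. The next result shows that Theorem~\ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\X=\mathbb N$ and $k(x,y)=\mathbf 1\{x=y\}$. Let $s\ge1$ be an integer, put $\eps=1/(2s)$, and suppose $K:=rs\le m/2$.
\begin{itemize}
\item[(i)] For some $\Pb$ and $V\in\F_\ell$, \ $\E\,\Pb\{d_{A_m}>(1+\eps)d_V\}\ge\frac K{e(m+1)}$.
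\item[(ii)] For some $\Pb$, with probability at least $\frac12$, \ $\sup_{V\in\F_\ell}\Pb\{d_{A_m}>(1+\eps)d_V\}\ge\frac K{5m}\log\frac mK$.
\end{itemize}
For $s=1$, the same lower bounds hold with $\Delta_m(V)$ in place of $\Pb\{d_{A_m}>(1+\eps)d_V\}$.
\end{proposition}
In particular, the logarithm in Theorem~\ref{thm:main}(ii) is the true price of letting the competitor see the landmarks, and the factor $1/\eps$ arising from \eqref{eq:markov} is necessary.

\subsection{Trimmed reconstruction error in $\Hk$-norm}\label{sec:H}
Theorem~\ref{thm:main} concerns $A_m$, that is, NY-EKPCA with all its components retained. We now keep only $\ell$ of them. For a test point $X\sim\Pb$ independent of the sample, define
\[R^\ell_{nys,\tau}:=\inf\big\{\E[\Omega\,d_{\hW}(X)^2]:0\le\Omega\le1,\ \E\,\Omega\ge1-\tau\big\},\]
where $\Omega$ ranges over functions of the sample and of $X$. This is the expected squared error after the worst fraction $\tau$ of outcomes is discarded. For $\tau=0$ it is the ordinary expected error.

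\begin{theorem}\label{thm:kpca}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\eps,\tau\in(0,1]$. Then
\[R^\ell_{nys,\tau}\le(1+\eps)\sum_{i>\ell}\lambda_i,\]
provided that
\[m\ge\frac{Cr}{\eps\tau}\log\frac2{\eps\tau}\qquad\text{and}\qquad n\ge\max\Big\{m,\ \frac{Cr}{\eps^2\tau}\log\frac{2r}\tau\Big\}.\]
\end{theorem}

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Let $\alpha>1$.
\begin{itemize}
\item[(i)] Suppose $\lambda_i\lesssim i^{-\alpha}$ and $\ell=\lfloor n^{\theta/\alpha}\rfloor$ with $0<\theta<\alpha$. For each $\tau\in(0,1]$ there is $C_\tau$ such that, for large $n$ and $C_\tau n^{\theta/\alpha}\le m\le n$,
\[R^\ell_{nys,\tau}\lesssim n^{-\theta(1-1/\alpha)}.\]
\item[(ii)] There are a bounded kernel and a distribution with $\lambda_i\asymp i^{-\alpha}$ for which $R^\ell_{nys,0}\gtrsim m^{-(1-1/\alpha)}$ for all $\ell$ and all $n\ge m$.
\end{itemize}
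\end{corollary}

\begin{remark}
\emph{(i)} \citet{SS21} obtain the rate in (i), without trimming, for $\theta<1$ and $m\gtrsim n^\theta\log n$. This is cheaper than the $O(n^2\ell)$ cost of EKPCA only if $\theta<\alpha/(2\alpha-1)$. Under the trimmed criterion, the cost is $O(n\ell^2)$ and the saving holds for all $\theta<\alpha$. Part (ii) shows that trimming cannot be dispensed with: an untrimmed error of order $\ell^{1-\alpha}$ may require $m\gtrsim\ell^\alpha$.

\noindent\emph{(ii)} Theorem~\ref{thm:kpca} also yields an untrimmed bound. If $k(x,x)\le\kappa$, then \eqref{eq:pyth} gives $d_{\hW}^2\le8\kappa$, so $R^\ell_{nys,0}\le R^\ell_{nys,\tau}+8\kappa\tau$. For $R^\ell(\Sigma)>0$, the choice $\tau=\eps R^\ell(\Sigma)/(8\kappa)$ gives $R^\ell_{nys,0}\le(1+2\eps)R^\ell(\Sigma)$. When $\lambda_i\asymp i^{-\alpha}$ and $\eps$ is fixed, the condition becomes $m\gtrsim\ell^\alpha\log(2\ell)$. This recovers the earlier number of landmarks, with a leading constant arbitrarily close to one.
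\end{remark}

\subsection{Error in kernel values and comparison with random features}\label{sec:L2}
Let $\rho_m(x,y)=\inner{e_{A_m}(x)}{e_{A_m}(y)}$. The difference $k(x,y)-\rho_m(x,y)$ can be computed from kernel values that involve a landmark, and it is the centered Nystr\"om approximation of $k(x,y)$. Moreover, the function $e_{A_m}(x)\in\Hk$ differs from $\rho_m(x,\cdot)$ by a constant. Thus $\rho_m$ is the pointwise counterpart of the $L^2(\Pb)$ error through which \citet{SS21} compare Nystr\"om with random features.

\begin{theorem}\label{thm:L2}
Let $X,X'\sim\Pb$ be independent of each other and of the landmarks. For $m\ge2$, any fixed $V\in\F_\ell$ and any $u>0$,
\[\Pr\Big\{|\rho_m(X,X')|>\frac{u\,d_V(X)\,d_V(X')}{\sqrt m}\Big\}\le\frac{8r}m+\frac{32}{u^2}.\]
\end{theorem}

\begin{remark}
Take $V=V_\ell$ with $\ell$ a small multiple of $m$, and apply Markov's inequality to $d_V^2$. Under Assumption~\ref{as:2} alone, $m\rho_m(X,X')^2\to0$ in probability. If $\lambda_i\asymp i^{-\alpha}$, then $\rho_m(X,X')^2=O_p(m^{1-2\alpha})$. This is the order of $\sum_{i>m}\lambda_i^2$, the $L^2(\Pb)$ error of population KPCA with $m$ components. In contrast, random features \citep{RR08} estimate $k(x,y)$ by an average of $m$ i.i.d.\ terms. By the central limit theorem, their squared error has exact order $1/m$ at every pair where these terms have finite positive variance.
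\end{remark}

\subsection{Multistage subsampling and general losses}\label{sec:multi}
The residuals $d_{A_m}(x)$ are computable, so poorly reconstructed points can be sampled again. Let $x_1,\dots,x_n$ be arbitrary, $E_1=[n]$ and $L=\lfloor\log_2n\rfloor+1$. For $j=1,\dots,L$:
\begin{enumerate}
\item draw $m_0$ indices independently and uniformly from $E_j$, and let $A^{(j)}$ be the affine hull of their feature vectors;
\item let $E_{j+1}$ consist of the $\lfloor|E_j|/2\rfloor$ indices $i\in E_j$ with the largest values of $d_{A^{(j)}}(x_i)$.
\end{enumerate}
Then $E_{L+1}=\emptyset$. Let $A$ be the affine hull of all the landmarks. Their selection takes $O(nm_0)$ kernel evaluations and $O(nm_0^2)$ operations.

\begin{theorem}\label{thm:multi}
Let $\eps,\eta\in(0,1]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $m_0\ge\frac C{\eps\eta}\big(r\log\frac2{\eps\eta}+\log\frac L\delta\big)$, then with probability at least $1-\delta$, for all $V\in\F_\ell$ and $t\ge0$,
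\begin{equation}\label{eq:dom}
\#\{i:d_A(x_i)>(1+\eps)t\}\le(1+\eta)\,\#\{i:d_V(x_i)>t\}.
\end{equation}
On this event, every nondecreasing $\psi:[0,\infty)\to[0,\infty)$ satisfies
\[\sum_{i=1}^n\psi\Big(\frac{d_A(x_i)}{1+\eps}\Big)\le(1+\eta)\inf_{V\in\F_\ell}\sum_{i=1}^n\psi(d_V(x_i)).\]
\item[(ii)] For all integers $\ell,J\ge1$, there are $n\le\ell8^J$ points in a Euclidean space such that, for the linear kernel, any flat $A$ satisfying \eqref{eq:dom} for all $V\in\F_\ell$ and $t\ge0$ has $\dim A+1\ge\ell J/2$.
\end{itemize}
\end{theorem}
The same landmarks therefore serve the squared loss, all power losses, and bounded robust losses. No leverage scores are computed and no conditioning parameter appears.

\section{Discussion}
Without any incoherence assumption, plain Nystr\"om subsampling reconstructs all but a fraction of order $\ell/m$ of the population nearly as well as KPCA with $\ell$ components. The much larger sample sizes required for the mean error pay only for the remaining points.

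Some questions are left open. The pointwise results use the whole flat $A_m$, whose dimension exceeds $\ell$ by a factor depending on $\eps$ and $\tau$. At rank exactly $\ell$, Theorem~\ref{thm:kpca} compares a trimmed error with the untrimmed error of KPCA, and we do not claim that its dependence on $\eps$ and $\tau$ is optimal. It would also be useful to know whether Nystr\"om regression admits a similar guarantee outside a small set of test points.

\section{Proofs}
The auxiliary lemmas are collected in Appendix~\ref{app}. We repeatedly use the following elementary fact. For each $c>0$ there is $C_c$ such that, for all $a\in(0,1]$,
\begin{equation}\label{eq:elem}
\frac mr\ge\frac{C_c}a\log\frac2a\quad\Longrightarrow\quad\frac rm\log\frac{em}r\le ca.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
$(i)$ Apply Lemma~\ref{lem:loo} to $m+1$ i.i.d.\ points. By exchangeability, each of the $m+1$ summands has expectation $\E\Delta_m(V)$.

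\noindent$(ii)$ \emph{Step 1: a constant factor, uniformly in $V$.} We claim that for $r\le m$, with probability at least $1-\delta$,
\begin{equation}\label{eq:four}
\sup_{V\in\F_\ell}\Pb\{d_{A_m}>4d_V\}\le\beta:=\frac{32}m\Big(4r\log\frac{em}r+\log\frac2\delta\Big).
\end{equation}
Extend the landmarks to an i.i.d.\ sequence $X_1,\dots,X_{2m}$, and write $A(T)$ for the affine hull of $\{\Phi(X_i):i\in T\}$. Suppose that \eqref{eq:four} fails, and fix a flat $V$ that violates it. Since $m\beta\ge8$, Chebyshev's inequality shows that, with conditional probability at least $\frac12$, at least $m\beta/2$ of the new points satisfy $d_{A_m}>4d_V$. By Lemma~\ref{lem:compress}, there is $T\subset[2m]$ with $1\le|T|\le2r$ and $d_{A(T)}\le2d_V$ at all $2m$ points. So \eqref{eq:four} fails with probability at most $2\Pr(\mathcal B)$, where $\mathcal B$ is the event that
\[\#\{i\in[2m]:d_{A([m])}(X_i)>2d_{A(T)}(X_i)\}\ge m\beta/2\]
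for some $T\subset[2m]$ with $1\le|T|\le2r$.

This family of sets $T$ is invariant under permutations. By exchangeability, $\Pr(\mathcal B)$ is therefore unchanged if $[m]$ is replaced by an independent uniform $m$-subset of $[2m]$. Condition on the $2m$ points. There are at most $(em/r)^{2r}$ sets $T$, and Lemma~\ref{lem:tail} applies to each $A(T)$ with $q=2r$. Hence
\[\Pr(\mathcal B)\le(em/r)^{2r}e^{2r}e^{-m\beta/32}\le\delta/2,\]
which proves \eqref{eq:four}.

\emph{Step 2: normalized residuals.} Let $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. If $m_1<r\le m$, the asserted bound is trivial for $C\ge2$, because $\Delta_m\le1$. So let $r\le m_1$, in which case $m_2\ge m_1\ge m/3$. Put $A'=A_{m_1}$ and
\[Y(x)=e_{A'}(x)/d_{A'}(x),\qquad\Gamma=\Pb[Y\otimes Y],\]
with $Y(x)=0$ if $d_{A'}(x)=0$. Let $Q$ be the projector onto the orthogonal complement of $\spn\{Y(X_j):m_1<j\le m\}$. The direction of $A_m$ is the orthogonal sum of this span and the direction of $A'$. Therefore
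\begin{equation}\label{eq:selfnorm}
e_{A_m}(x)=d_{A'}(x)\,QY(x).
\end{equation}
Given $V\in\F_\ell$, Lemma~\ref{lem:geom} supplies an orthogonal projector $P$ of rank at most $r$ with
\[d_{A_m}^2-d_V^2\le\norm{Pe_{A_m}}^2=d_{A'}^2\norm{PQY}^2 .\]
At a point where $d_V<d_{A_m}$ and $d_{A'}\le4d_V$, it follows that
\[1-\frac{d_V}{d_{A_m}}\le\frac{d_{A_m}^2-d_V^2}{d_{A_m}^2}\le16\norm{PQY}^2.\]
Integrating, we obtain for all $V\in\F_\ell$
\[\Delta_m(V)\le\Pb\{d_{A'}>4d_V\}+16\norm{Q\Gamma Q}_{(r)}.\]
Bound the first term by \eqref{eq:four} with $m_1$ landmarks. Given these landmarks, the $m_2$ vectors $Y(X_j)$ are i.i.d.\ in the unit ball, so Lemma~\ref{lem:kyfan} bounds the second term. Use each bound with failure probability $2^{-r-1}\delta$, and take a union bound over $r$. The extra term $(r+1)\log2$ is absorbed by $Cr\log(em/r)$.\qed

\subsection{Proof of Corollary \ref{cor:quant}}
Part $(i)$ follows from Theorem~\ref{thm:main}$(ii)$, \eqref{eq:markov}, and \eqref{eq:elem} with $a=\eps\tau$. On the same event, $\Pb\{d_{A_m}>(1+\eps)q_\tau(V)\}\le2\tau$ for every $V\in\F_\ell$, which gives the upper bound in $(ii)$. The lower bound holds because $A_m\in\F_{m-1}$.\qed

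\subsection{Proof of Proposition \ref{prop:lower}}
The vectors $\Phi(x)$ are orthonormal, so $d_{A_m}(x)\ge1$ unless $x$ is a landmark. Given a set $B$ of $K=rs$ points, split it into $r$ groups of size $s$. Let $V_B\in\F_\ell$ be the affine hull of the group centroids in $\Hk$. For $x\in B$,
\[d_{V_B}(x)\le\sqrt{1-1/s}<1/(1+\eps).\]
Thus $d_{A_m}>(1+\eps)d_{V_B}$ at every point of $B$ that is not a landmark. If $s=1$, the integrand of $\Delta_m(V_B)$ equals one at these points.

$(i)$ Take $\Pb$ uniform on $[m+1]$ and $B=[K]$. Each point is missed by the landmarks with probability $(1-\frac1{m+1})^m\ge1/e$.

$(ii)$ Put $u=m/K\ge2$ and take $\Pb$ uniform on $[N]$, where $N=\lceil4m/\log u\rceil$. Then $4<N\le5m/\log u$. The number of missed points has mean
\[\mu=N(1-1/N)^m\ge Ne^{-2m/N}\ge4K\sqrt u/\log u>5K.\]
The events that distinct points are missed are negatively correlated, so the variance is at most $\mu$. By Chebyshev's inequality, at least $K$ points are missed with probability at least $\frac12$. Let $B$ consist of $K$ of them. Its mass is $K/N\ge K\log u/(5m)$.\qed

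\subsection{Proof of Theorem \ref{thm:kpca}}
Write $V=V_\ell$ and $R=R^\ell(\Sigma)$, and set
\[\gamma=\eps/16,\qquad b=4R/\tau,\qquad s=4r/\tau,\qquad m_1=\lceil8r/\tau\rceil,\qquad n'=n-m_1.\]
For $C$ large, the hypotheses give $m\ge2m_1$ and
\begin{equation}\label{eq:nprime}
n'\ge\frac{8r}{\tau\gamma^2}\log\frac{4r}\tau,\qquad\frac n{n'}\le1+\gamma.
\end{equation}
Let $A'=A_{m_1}$, let $\Pb'$ be the empirical measure of $X_{m_1+1},\dots,X_n$, and define
\[G=\{x:d_V(x)^2\le b,\ d_{A'}(x)^2\le4b\}.\]
Outside $G$, either $d_V^2>b$ or $d_{A'}>2d_V$. So Markov's inequality, Theorem~\ref{thm:main}$(i)$ and \eqref{eq:markov} give
\begin{equation}\label{eq:G}
\E\,\Pb(G^c)\le\frac\tau4+\frac{2r}{m_1+1}\le\frac\tau2.
\end{equation}

\emph{Step 1: the empirical error on $G$.} The image $\Pi_{A_m}V$ is a flat of dimension at most $\ell$ inside $A_m$. By the optimality of $\hW$,
\[\sum_{i\le n}\operatorname{dist}(\Pi_{A_m}\Phi(X_i),\hW)^2\le\sum_{i\le n}\norm{\bar P_me_V(X_i)}^2.\]
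Add to this the inequality of Lemma~\ref{lem:geom} for $A_m$, summed over the $i>m_1$ with $X_i\in G$. By \eqref{eq:pyth},
\begin{equation}\label{eq:insample}
\Pb'[\mathbf 1_Gd_{\hW}^2]\le\frac1{n'}\sum_{i\le n}d_V(X_i)^2+\big\|\Pb'[\mathbf 1_G\,e_{A_m}\otimes e_{A_m}]\big\|_{(r)}.
\end{equation}
The last term vanishes if $b=0$. Otherwise $Y=\mathbf 1_Ge_{A'}/(2\sqrt b)$ takes values in the unit ball, and $\mathbf 1_Ge_{A_m}=2\sqrt b\,(I-\bar P_m)Y$.

Condition on $X_1,\dots,X_{m_1}$ and on the unordered list of the other observations. The remaining $m-m_1$ landmarks are a uniform subset of that list. As in Remark~\ref{rem:main}$(ii)$, they may be coupled to contain $m-m_1$ independent draws from $\Pb'$. Let $Q$ project onto the orthogonal complement of the values of $Y$ at these draws. These values lie in the direction of $A_m$, so $I-\bar P_m=(I-\bar P_m)Q$. The last term of \eqref{eq:insample} is therefore at most $4b\norm{Q\,\Pb'[Y\otimes Y]\,Q}_{(r)}$. By Lemma~\ref{lem:kyfan} and \eqref{eq:elem}, its expectation is at most $Cb(r/m)\log(em/r)\le\gamma R$. With \eqref{eq:nprime}, this yields
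\begin{equation}\label{eq:step1}
\E\,\Pb'[\mathbf 1_Gd_{\hW}^2]\le(1+2\gamma)R.
\end{equation}

\emph{Step 2: passage to a new point.} Now condition only on $X_1,\dots,X_{m_1}$. Let $v(x)\in\R^r$ have coordinates $1$ and $\inner{\Phi(x)-m_\Pb}{\phi_j}$, $j\le\ell$. Apply Lemma~\ref{lem:weight} to the restriction of $\Pb$ to $G$, and extend the weight by zero. We obtain $0\le\omega\le\mathbf 1_G$ with
\[\Pb(\mathbf 1_G-\omega)\le\tau/4,\qquad\omega vv^\top\preceq s\Lambda,\quad\text{where }\Lambda=\Pb[\omega vv^\top].\]
Hence $\sqrt\omega\,v=\Lambda^{1/2}\zeta$, where $\zeta$ takes values in the range of $\Lambda$, $\norm\zeta^2\le s$, and $\Pb[\zeta\zeta^\top]$ is the identity on that range. Put $z=\sqrt\omega\,e_V$, so that $\norm z^2\le b$ and $\Pb\norm z^2\le R$.

Let $W\in\F_\ell$, let $P_W$ project onto its direction, and let $a\in W$. Then
\[e_W=(I-P_W)(\Pi_V\Phi-a)+(I-P_W)e_V,\]
and the first term is a linear function of $v$. Thus $\sqrt\omega\,e_W=M\zeta+(I-P_W)z$ for a linear map $M$ depending on $W$. It satisfies
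\[\norm M_\HS^2=\Pb\norm{M\zeta}^2\le2\Pb[\omega d_W^2]+2R.\]
Write $D=\Pb-\Pb'$, and let $\mathcal E$ be the event that $D[\zeta\zeta^\top]\preceq\gamma I$. By Lemma~\ref{lem:tropp}$(ii)$ and \eqref{eq:nprime}, $\mathcal E$ fails with probability at most $re^{-\gamma^2n'/(2s)}\le\tau/4$. On $\mathcal E$, expanding the square gives, for all $W\in\F_\ell$,
\begin{align*}
D[\omega d_W^2]&\le\gamma\norm M_\HS^2+2\norm M_\HS\norm{D[z\otimes\zeta]}_\HS+\tr\big((I-P_W)D[z\otimes z]\big)\\
&\le2\gamma\norm M_\HS^2+\Xi,
\end{align*}
where
\[\Xi=\gamma^{-1}\norm{D[z\otimes\zeta]}_\HS^2+\big|D\norm z^2\big|+\sqrt\ell\,\norm{D[z\otimes z]}_\HS\]
does not depend on $W$. Bounding variances by second moments and using \eqref{eq:nprime},
\[\E\,\Xi\le\frac{sR}{\gamma n'}+(1+\sqrt\ell)\sqrt{\frac{bR}{n'}}\le2\gamma R.\]
Taking $W=\hW$, we conclude that on $\mathcal E$
\[(1-4\gamma)\,\Pb[\omega d_{\hW}^2]\le\Pb'[\mathbf 1_Gd_{\hW}^2]+4\gamma R+\Xi.\]

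Finally, remove the conditioning and let $\Omega=\mathbf 1_{\mathcal E}\,\omega(X)$. By \eqref{eq:G}, $\E\Omega\ge1-\frac\tau2-\frac\tau4-\frac\tau4=1-\tau$. By \eqref{eq:step1} and $\gamma\le1/16$,
\[\E[\Omega\,d_{\hW}(X)^2]\le\frac{1+8\gamma}{1-4\gamma}R\le(1+16\gamma)R=(1+\eps)R.\]
This proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:poly}}
$(i)$ Since $\ell\log\ell=o(n)$, Theorem~\ref{thm:kpca} applies with $\eps=1$ for large $n$. Moreover, $\sum_{i>\ell}\lambda_i\lesssim\ell^{1-\alpha}$.

$(ii)$ Take $k(x,y)=\mathbf 1\{x=y\}$ on $\mathbb N$ and $\Pb\{j\}=p_j\propto j^{-\alpha}$. Then $\Sigma=\operatorname{diag}(p)-p\otimes p$, and interlacing gives $p_{i+1}\le\lambda_i\le p_i$. Since $d_{\hW}\ge d_{A_m}\ge1$ off the landmarks,
\[R^\ell_{nys,0}\ge\sum_jp_j(1-p_j)^m\ge\frac12\sum_{j:\,p_j\le1/(2m)}p_j\gtrsim m^{-(1-1/\alpha)},\]
as claimed.\qed

\subsection{Proof of Theorem \ref{thm:L2}}
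Use the notation of \eqref{eq:selfnorm}, and condition on the first $m_1=\lfloor m/2\rfloor$ landmarks. Let $Y_0,Y_1,\dots$ be independent copies of $Y(X)$, and let $Q_t$ project onto the orthogonal complement of $Y_1,\dots,Y_t$. One Gram--Schmidt step gives
\[\norm{Q_tY_0}^2-\norm{Q_{t+1}Y_0}^2=\frac{\inner{Q_tY_0}{Q_tY_{t+1}}^2}{\norm{Q_tY_{t+1}}^2}\ge\inner{Q_tY_0}{Q_tY_{t+1}}^2,\]
with $0/0=0$. The right side has expectation $h_t=\E\norm{Q_t\Gamma Q_t}_\HS^2$, which is nonincreasing in $t$. Summing over $0\le t\le m_2$ gives $(m_2+1)h_{m_2}\le1$. Hence
\[\E\inner{QY(X)}{QY(X')}^2\le2/m.\]
By Theorem~\ref{thm:main}$(i)$ and \eqref{eq:markov}, the inequality $d_{A'}\le2d_V$ holds at both $X$ and $X'$ except with probability $4r/(m_1+1)\le8r/m$. When it holds, \eqref{eq:selfnorm} shows that the event in the theorem implies $|\inner{QY(X)}{QY(X')}|>u/(4\sqrt m)$. By Markov's inequality, this has probability at most $32/u^2$.\qed

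\subsection{Proof of Theorem \ref{thm:multi}}
$(i)$ At each stage, conditionally on the past, apply Corollary~\ref{cor:quant}$(i)$ to the uniform law on $E_j$, with $\tau=\eta/4$ and failure probability $\delta/L$. With probability at least $1-\delta$, for all $j$ and all $V\in\F_\ell$, at most $\eta|E_j|/4$ indices $i\in E_j$ have $d_{A^{(j)}}(x_i)>(1+\eps)d_V(x_i)$.

Fix $V$ and $t$, and suppose that $F=\{i:d_A(x_i)>(1+\eps)t\}$ is nonempty. Let $j\le L$ be the last stage with $F\subset E_j$, and put
\[F'=\{i\in E_j:d_{A^{(j)}}(x_i)>(1+\eps)t\}.\]
Since $A^{(j)}\subset A$, we have $F\subset F'$. Some index of $F$ is not kept in $E_{j+1}$, so all the indices that are kept also belong to $F'$. Therefore $|F'|\ge|E_{j+1}|+1>|E_j|/2$, and
\[\#\{i:d_V(x_i)>t\}\ge|F'|-\eta|E_j|/4\ge(1-\eta/2)|F'|\ge|F|/(1+\eta).\]
This is \eqref{eq:dom}. The same bound holds with non-strict inequalities inside both counts, by taking limits for $t>0$ and trivially for $t=0$. Each set $\{\psi>u\}$ is empty or a half-line, so integrating over $u\ge0$ gives the statement about $\psi$.

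$(ii)$ Take orthonormal vectors $f_{ij}$, $i\in[\ell]$, $j\in[J]$, and include the point $4^jf_{ij}$ with multiplicity $8^{J-j}$. For $V=\spn\{f_{ij}:i\in[\ell]\}$ and $t=4^{j-1}$, only points with second index greater than $j$ have $d_V>t$. There are at most $\ell8^{J-j}/7$ of them. By \eqref{eq:dom}, at least $5\ell/7$ of the $\ell$ vectors $4^jf_{ij}$ lie within $4^j/2$ of $A$. If $P$ projects onto the linear span of $A$, these satisfy $\norm{Pf_{ij}}^2\ge3/4$. Summing over $j$,
\[\dim A+1\ge\tr P\ge\sum_{i,j}\norm{Pf_{ij}}^2\ge\tfrac{15}{28}\,\ell J\ge\ell J/2,\]
which completes the proof.\qed

\appendix
\section{Technical Results}\label{app}
In the first three lemmas, $x_1,\dots,x_N\in\X$ are fixed and need not be distinct, and $A(T)$ is the affine hull of $\{\Phi(x_j):j\in T\}$.

\begin{lemma}\label{lem:loo}
Let $V\in\F_\ell$ and $h_i=d_{A([N]\setminus\{i\})}(x_i)$. Then
\[\sum_{i=1}^N\Big(1-\frac{d_V(x_i)}{h_i}\Big)_+\le\ell+1.\]
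\end{lemma}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$ and $J=\{i:h_i>d_V(x_i)\}$. For $i\in J$, let $p_i$ be the point of $A([N]\setminus\{i\})$ nearest to $\Phi(x_i)$, and put
\[u_i=(\Phi(x_i)-p_i)/h_i^2,\qquad f_i(g)=\inner{u_i}{g-p_i}.\]
Then $\norm{u_i}=1/h_i$ and $f_i(\Phi(x_j))=\delta_{ij}$. For any positive numbers $(s_i)_{i\in J}$ and all $i,j\in J$,
\[\delta_{ij}=\frac{s_i}{s_j}f_i(\Pi_V\Phi(x_j))+\inner{s_iu_i}{e_V(x_j)/s_j}.\]
Write this as $I=F+U^*W$, where $U,W:\R^J\to\Hk$ have columns $s_iu_i$ and $e_V(x_j)/s_j$. The affine functions on $V$ form a space of dimension at most $r$, so $F$ has rank at most $r$. If $P$ is the orthogonal projector onto $\ker F$, then $P=U^*WP$. Hence
\[|J|-r\le\tr P\le\norm U_\HS\norm W_\HS\le\frac12\sum_{i\in J}\Big(\frac{s_i^2}{h_i^2}+\frac{d_V(x_i)^2}{s_i^2}\Big).\]
The infimum of the right side over $(s_i)$ is $\sum_{i\in J}d_V(x_i)/h_i$.
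\end{proof}

The next lemma is a maximal volume argument; compare \citet{NU26}.

\begin{lemma}\label{lem:compress}
For each $V\in\F_\ell$ there is $T\subset[N]$ with $1\le|T|\le2r$ such that $d_{A(T)}(x_i)\le2d_V(x_i)$ for all $i\in[N]$.
\end{lemma}
\begin{proof}
If $A([N])$ is generated by at most $2r$ of the points, take those. Otherwise fix $\eta>0$ and put $a_i=d_V(x_i)+\eta$. Choose $T$ of size $2r$ maximizing $\vol(T)/\prod_{j\in T}a_j$, where $\vol(T)$ is the $(|T|-1)$-dimensional volume of the simplex with vertices $\Phi(x_j)$, $j\in T$. The maximum is positive.

Suppose $\Phi(x_i)\notin A(T)$. Put $S=T\cup\{i\}$ and $h_j=d_{A(S\setminus\{j\})}(x_j)$ for $j\in S$. Then $h_j\vol(S\setminus\{j\})=2r\vol(S)>0$, so the maximality of $T$ gives $a_j/h_j\le a_i/h_i$ for all $j\in S$. By Lemma~\ref{lem:loo} applied to $S$,
\[(2r+1)(1-a_i/h_i)\le\sum_{j\in S}(1-a_j/h_j)\le r.\]
Thus $d_{A(T)}(x_i)=h_i\le2a_i$. Let $\eta\to0$ along a sequence on which $T$ is constant.
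\end{proof}

We convert the leave-one-out bound into a tail bound by combining a forward and a backward martingale, as in \citet{ACSZ23}.

\begin{lemma}\label{lem:tail}
Let $N=2m$, let $U\in\F_{q-1}$ be fixed, and let $S$ be a uniform $m$-subset of $[N]$. Then $Z=\#\{i:d_{A(S)}(x_i)>2d_U(x_i)\}$ satisfies $\E e^{Z/16}\le e^q$.
\end{lemma}
\begin{proof}
Let $\pi$ be a uniform permutation of $[N]$, $S_t=\{\pi_1,\dots,\pi_t\}$ and $S=S_m$. All sums below run over $\lfloor m/2\rfloor<t\le m$. Let $I_t$ be the indicator that $d_{A(S_{t-1})}>2d_U$ at $x_{\pi_t}$, and let $M=\sum_tI_t$.

Given $\pi_{t+1},\dots,\pi_N$, the set $S_t$ and all the later indicators are determined, and $\pi_t$ is uniform on $S_t$. By Lemma~\ref{lem:loo}, at most $2q$ choices of $\pi_t$ give $I_t=1$. Since $\sum_t1/t\le1$, successive conditioning gives
\[\E2^M\le\prod_t(1+2q/t)\le e^{2q}.\]
Next let $p_t=\Pr(I_t=1\mid\pi_1,\dots,\pi_{t-1})$. The corresponding conditional mean of $2^{-I_t}$ is $1-p_t/2\le e^{-p_t/2}$, so $\E[2^{-M}\exp(\sum_tp_t/2)]\le1$. By the Cauchy--Schwarz inequality, these two bounds give $\E\exp(\sum_tp_t/4)\le e^q$.

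Every index counted by $Z$ lies outside $S$, and would give $I_t=1$ if chosen at time $t$, because $A(S_{t-1})\subset A(S)$. Hence $p_t\ge Z/(2m)$ for each $t$, and $\sum_tp_t\ge Z/4$.
\end{proof}

\begin{lemma}[\citealp{Tro12}]\label{lem:tropp}
All matrices are symmetric of size $d\times d$.
\begin{itemize}
\item[(i)] For fixed $H,D_1,\dots,D_m$ and independent uniform signs $\sigma_i$,
\[\E\tr\exp\Big(H+\sum_i\sigma_iD_i\Big)\le\tr\exp\Big(H+\frac12\sum_iD_i^2\Big).\]
\item[(ii)] If $B_1,\dots,B_n$ are i.i.d.\ with $0\preceq B_i\preceq sI$ and $\E B_i=I$, then for $0<\gamma<1$,
\[\Pr\Big\{\lambda_{\min}\Big(\frac1n\sum_iB_i\Big)\le1-\gamma\Big\}\le d\,e^{-\gamma^2n/(2s)}.\]
\end{itemize}
\end{lemma}
Part $(i)$ combines Lemmas 3.4 and 4.3 of that paper, and part $(ii)$ is its matrix Chernoff bound. The following lemma extends the operator norm bound of \citet[Lemma 6]{RCR15} to sums of eigenvalues. Exterior powers were used to obtain concentration for such sums by \citet{Hua19}.

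\begin{lemma}\label{lem:kyfan}
Let $Y_1,\dots,Y_m$ be i.i.d.\ in the unit ball of $\Hk$, let $\Gamma=\E[Y_1\otimes Y_1]$, and let $Q$ project onto the orthogonal complement of their span. For $1\le r\le m$ and $0<\delta<1$, with probability at least $1-\delta$,
\[\norm{Q\Gamma Q}_{(r)}\le\beta:=\frac8m\Big(r\log\frac{3em}r+\log\frac2\delta\Big).\]
Consequently, $\E\norm{Q\Gamma Q}_{(r)}\le C(r/m)\log(em/r)$.
\end{lemma}
\begin{proof}
Let $Y_1',\dots,Y_m'$ be an independent copy of the sample, and put
\[Z=\sum_i(Y_i'\otimes Y_i'-3Y_i\otimes Y_i).\]
If the bound fails, there is an orthogonal projector $P\preceq Q$ of rank at most $r$ with $\tr(P\Gamma)>\beta$. Then $PY_i=0$ for all $i$. Given the first sample, the variables $\norm{PY_i'}^2$ are i.i.d.\ in $[0,1]$ with mean greater than $\beta$. As $m\beta\ge8$, Chebyshev's inequality gives $\tr(PZ)\ge m\beta/2$ with conditional probability at least $\frac12$. The failure probability is thus at most $2\Pr\{\norm{Z_+}_{(r)}\ge m\beta/2\}$, where $Z_+$ is the positive part of $Z$.

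Exchanging $Y_i$ and $Y_i'$ according to independent signs $\sigma_i$ preserves the law of $Z$. Condition on the $2m$ vectors, and embed their span isometrically in $\R^{3m}$. There $Z$ has at least $m$ zero eigenvalues, so the sum of its $r$ largest eigenvalues is $\norm{Z_+}_{(r)}$. For a symmetric matrix $B$, define $B^{[r]}$ on $\bigwedge^r\R^{3m}$ by
\[B^{[r]}(u_1\wedge\dots\wedge u_r)=\sum_{j=1}^ru_1\wedge\dots\wedge Bu_j\wedge\dots\wedge u_r.\]
This operator is symmetric and depends linearly on $B$. Its eigenvalues are the sums of $r$ eigenvalues of $B$ with distinct indices. In particular, $\lambda_{\max}(Z^{[r]})=\norm{Z_+}_{(r)}$, and both $B_i=(Y_i\otimes Y_i)^{[r]}$ and $B_i'=(Y_i'\otimes Y_i')^{[r]}$ lie between $0$ and $I$. After the exchanges,
\[\tfrac14Z^{[r]}=-\tfrac14\sum_i(B_i+B_i')+\tfrac12\sum_i\sigma_i(B_i'-B_i).\]
Since $(B_i'-B_i)^2\preceq2B_i^2+2(B_i')^2\preceq2(B_i+B_i')$, Lemma~\ref{lem:tropp}$(i)$ yields
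\[\E\exp\big(\norm{Z_+}_{(r)}/4\big)\le\E\tr\exp(Z^{[r]}/4)\le\binom{3m}r\le(3em/r)^r.\]
So the failure probability is at most $2(3em/r)^re^{-m\beta/8}=\delta$. Integrating this tail bound gives the bound on the expectation.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $A$ be a flat, let $\bar P$ project onto its direction, and let $V\in\F_\ell$. There is an orthogonal projector $P$ of rank at most $r$ such that, for all $x$,
\[d_A(x)^2\le\norm{(I-\bar P)e_V(x)}^2+\norm{Pe_A(x)}^2.\]
\end{lemma}
\begin{proof}
Fix $a\in A$, and let $P$ project onto the linear span of $(I-\bar P)(V-a)$, whose dimension is at most $r$. We have
\[e_A(x)=(I-\bar P)(\Pi_V\Phi(x)-a)+(I-\bar P)e_V(x).\]
The first term lies in the range of $P$, so $\norm{(I-P)e_A(x)}\le\norm{(I-\bar P)e_V(x)}$.
\end{proof}

The last lemma is a population version of the coherence-reducing reweighting of \citet{CLM15}.

\begin{lemma}\label{lem:weight}
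Let $\nu$ be a finite measure, let $v\in L^2(\nu;\R^r)$, and let $s>0$. There is a measurable $\omega$ with values in $[0,1]$ such that $\int(1-\omega)\,d\nu\le r/s$ and $\omega vv^\top\preceq s\int\omega vv^\top d\nu$ at every point.
\end{lemma}
\begin{proof}
Start from $\omega_0=1$, and define
\[\Lambda_j=2^{-j}I+\int\omega_jvv^\top d\nu,\qquad\omega_{j+1}=\big(1+v^\top\Lambda_j^{-1}v/s\big)^{-1}.\]
By induction, both sequences are nonincreasing. Since $\omega_{j+1}v^\top\Lambda_j^{-1}v\le s$, we have $\omega_{j+1}vv^\top\preceq s\Lambda_j$. Moreover,
\[\int(1-\omega_{j+1})\,d\nu=\frac1s\int\omega_{j+1}v^\top\Lambda_j^{-1}v\,d\nu\le\frac1s\tr\Big(\Lambda_j^{-1}\int\omega_jvv^\top d\nu\Big)\le\frac rs.\]
Take $\omega=\lim_j\omega_j$ and use dominated convergence.
\end{proof}
\end{document}
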